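\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Prob}{\mathsf{P}}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mfM}{\mathfrak{M}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbS}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Recovery of the Mixing Distribution]
      {Linear Latent Structure Analysis:
       Sharp Bounds for Recovery of the Mixing Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear latent structure model represents the distribution of $J$ categorical variables as a mixture of independent distributions, with the mixing distribution supported by an unknown $K$-dimensional subspace. We determine how accurately the mixing distribution can be recovered in the worst case, in the Wasserstein distance built on the average $\ell_1$ distance between response probabilities.

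First, any two such mixing distributions with the same observed distribution are within distance $CK/J$, where $C$ is an absolute constant. This order is attained whenever $2\le K\le J+1$. Second, for fixed $K\ge2$ and bounded numbers of categories, we find the minimax risk up to constant factors for every sample size and every $J\ge K-1$. Neither result requires the variables to be identically distributed, the subspace to be identifiable, or the mixing distribution to be smooth.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Intro}

We determine how accurately the mixing distribution of a Linear Latent Structure (LLS) model can be recovered, both from the exact observed distribution and from a finite sample.

LLS analysis was introduced by \citet{Kovtun:2007}. It deals with $J$ categorical measurements, or \emph{items}, taken on $N$ individuals. Each individual has a vector $\beta$ of response probabilities and answers the items independently given $\beta$. The only restriction on the distribution $\mu$ of $\beta$ is that some $K$-dimensional linear subspace supports it. Latent class models with $K$ classes and Grade of Membership models with $K$ pure types \citep{Woodbury:1974} are special cases.

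The object of the analysis is $\mu$, but $\mu$ is only partially identifiable. \citet{Kovtun:2007} closed their article by asserting that the ambiguity vanishes as $J$ grows, and that an analogue of the Glivenko--Cantelli theorem holds as $N$ and $J$ grow together. They deferred the proof and the rate. Identifiability from infinitely many items was studied later by \citet{Kovtun:2014}.

We answer both questions in the Wasserstein distance (\ref{eq:W}). Put $d=K-1$ and suppose that $1\le d\le J$. The largest distance between two observationally equivalent mixing distributions lies between $d/J$ and $Cd/J$, with an absolute constant $C$ and for arbitrary numbers of categories (theorem \ref{th:Ident}). The minimax risk of estimating $\mu$ has the order
\begin{equation}
\label{eq:Rate}
r(N,J)=\frac1J+\frac{1}{\sqrt{J\log(2+N/J^{d/2})}}+\frac{1}{(NJ)^{1/4}}+\rho_d(N),
\end{equation}
with constants depending on $K$ and on the largest number of categories (theorem \ref{th:Rate}). Here $\rho_1(N)=N^{-1/2}$, $\rho_2(N)=(\log(2N)/N)^{1/2}$, and $\rho_d(N)=N^{-1/d}$ for $d\ge3$.

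The closest earlier results concern \emph{repetitions of the same item}. For $J$ tosses of a coin with a random bias, \citet{Tian:2017} obtained the error $O(1/J)$ when $J=O(\log N)$; they also treated several coins per individual. \citet{Vinayak:2019} obtained $O((J\log N)^{-1/2})$ for $\log N\lesssim J\le N^{2/9-\epsilon}$, and \citet{Musco:2025} extended this range to $N^{1/4-\epsilon}$. \citet{Li:2015} allowed an arbitrary mixing distribution on an unknown subspace. They needed a number of repetitions polynomial in $K/\epsilon$ for accuracy $\epsilon$. For different items, the quantitative recovery results known to us require more structure, such as separated latent classes \citep{Gordon:2024} or pure individuals and rank conditions \citep{ChenGu:2024}.

In an LLS model no item is repeated. Only multilinear moments of $\mu$ are observed, and even the variance of a single response probability may be undetermined. The novelty of our approach is that repetitions are obtained from the linear dependence among the items. For the first theorem we find $O(K)$ items whose repeated responses have a distribution determined by the observed one, and which together control the distance on all $J$ items. For the second we divide items into disjoint groups whose scores have the same regression on the latent variable.

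Section \ref{sec:Models} fixes notation. Section \ref{sec:Ident} treats partial identifiability. An estimator is constructed in section \ref{sec:Estimation}, and section \ref{sec:Rate} shows that its rate is optimal. In section \ref{sec:Discussion} we discuss the meaning and the limits of the results.

\section{LLS models}
\label{sec:Models}

Item $X_j$ takes values in $\{1,\dots,L_j\}$, where $L_j\ge2$. Put $|L|=\sum_jL_j$ and $\bar L=\max_jL_j$. A vector $x\in\mbR^{|L|}$ consists of blocks $x_j=(x_{jl})_l$, and we write
\[
|x_j|=\sum_l|x_{jl}|,\quad \|x\|_1=\sum_j|x_j|,\quad \|x\|_\infty=\max_j|x_j|,\quad \supp x=\{j: x_j\ne0\}.
\]
The Euclidean norm is $\|\cdot\|_2$. Let $\mbS^L$ be the set of vectors whose blocks are probability vectors. For a response pattern $\ell$ let $p_\ell(\beta)=\prod_j\beta_{j\ell_j}$. The model makes two assumptions:

\begin{enumerate}
\item[(G1)] \emph{$\Prob(X=\ell)=\int p_\ell\,d\mu$ for a probability measure $\mu$ on $\mbS^L$.}
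\item[(G2)] \emph{A linear subspace of dimension at most $K$ supports $\mu$.}
\end{enumerate}

Denote the set of these measures by $\mfM_K$. Equivalently, $\mu$ is supported by $\mbS^L\cap(b+U)$, where $b\in\mbS^L$ and $U$ is a space of vectors with zero block sums, $\dim U\le d=K-1$. The indicator vector $Y\in\mbS^L$ of a response pattern satisfies $\E(Y\mid\beta)=\beta$.

We compare mixing distributions by
\begin{equation}
\label{eq:W}
W(\mu,\nu)=\frac1J\inf\E\|\beta-\beta'\|_1,
\end{equation}
where the infimum is over couplings of $\beta\sim\mu$ and $\beta'\sim\nu$. This distance involves no choice of basis, and it compares measures supported by different subspaces. We study two quantities:
\begin{align*}
\Delta_K(L)&=\sup\{W(\mu,\nu):\ \mu,\nu\in\mfM_K\text{ give the same distribution of }X\},\\
R_K(N,L)&=\inf_{\hat\mu}\sup_{\mu\in\mfM_K}\E W(\hat\mu,\mu).
\end{align*}
Here $\hat\mu$ is a probability measure on $\mbR^{|L|}$ computed from $N$ independent response patterns. Replacing it by a nearest member of $\mfM_K$ at most doubles its error.

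Two constructions will serve for lower bounds. For $1\le d\le J$, the \emph{block model} has $d$ groups of $t=\lfloor J/d\rfloor$ items. An item of group $i$ has $\beta_{j1}=g_i$ and $\beta_{j2}=1-g_i$, where $g\in[0,1]^d$, and the remaining items are constant. Thus $\|\beta(g)-\beta(g')\|_1=2t\sum_i|g_i-g_i'|$.

For $k\ge1$ and $h>0$, let $\pi_0$ and $\pi_1$ give mass $2^{1-k}\binom ki$ to the points $ih$, $0\le i\le k$, with $i$ even and odd respectively. The integral formula for a $k$th difference gives, for smooth $\varphi$ with values in a normed space,
\begin{equation}
\label{eq:Diff}
\Big\|\int\varphi\,d\pi_0-\int\varphi\,d\pi_1\Big\|\le2^{1-k}h^k\sup_{[0,kh]}\|\varphi^{(k)}\|.
\end{equation}

\section{Partial identifiability of LLS models}
\label{sec:Ident}

All constants in this section are absolute. Until theorem \ref{th:Ident} we fix $b$ and $U$ as above, with $\dim U=d\ge1$. We shall construct an artificial measurement of $\beta$ that is very precise, and whose distribution is determined by that of $X$.

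The first step is to find how many times the items may be ``repeated.'' We use the following result of \citet[Lemma 3.2]{Conca:2003}. If $I_1,\dots,I_J$ are ideals of a polynomial ring generated by linear forms, and $I_A=\sum_{j\in A}I_j$, then
\begin{equation}
\label{eq:CH}
I_1\cdots I_J=\bigcap_{\emptyset\ne A\subset\{1,\dots,J\}}I_A^{|A|}.
\end{equation}

\begin{lemma}
\label{lm:Repeat}
Suppose that integers $k_j\ge0$ satisfy $\sum_{j\in\supp u}k_j\le|\supp u|$ for every $u\in U$. Then every polynomial that has degree at most $k_j$ in $\beta_j$ for each $j$ agrees on $b+U$ with a linear combination of the $p_\ell$.
\end{lemma}

\begin{proof}
Work with polynomials on $Q=\mbR b+U$, and let $I_j$ be generated by the coordinates of block $j$. The form $h=\sum_l\beta_{jl}$ does not depend on $j$. It belongs to every $I_j$, equals $1$ on $b+U$, and has kernel $U$.

Take a monomial of the stated degrees, and omit its factors that are constant on $b+U$. The hypothesis, applied to a vector of maximal support, shows that at most $J$ factors remain. Multiply by a power of $h$ to get exactly $J$ linear factors.

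For $A\ne\emptyset$, a linear form belongs to $I_A$ if and only if it vanishes on $U_A=\{u\in U: u_j=0\text{ for }j\in A\}$. Choose $u\in U_A$ whose support contains the supports of all vectors of $U_A$. The factors outside $I_A$ come from items of $\supp u$, so their number is at most $|\supp u|\le J-|A|$. Hence the product lies in $I_A^{|A|}$. By (\ref{eq:CH}) it lies in $I_1\cdots I_J$, whose part of degree $J$ is spanned by the $p_\ell$.
\end{proof}

Next we concentrate the repetitions on few items. We need three results from \citet[Theorems 1, 22 and 7]{Reis:2026}.

\begin{enumerate}
\item[(R1)] Given finitely many linear forms $a_e$ on a $d$-dimensional space, there are weights $c_e\ge0$, at most $Cd$ of them nonzero, with $\frac12\sum|a_e|\le\sum c_e|a_e|\le\frac32\sum|a_e|$.
\item[(R2)] Let $p,\epsilon\in(0,\frac12]$ and $\epsilon^2m\ge\log_2(1/p)$. Let $\mathcal A$ be a convex body with $[-\epsilon,\epsilon]^m\subset\mathcal A\subset[-1,1]^m$. Suppose that for every set $T$ of coordinates, a point uniform on $[-1,1]^T\times\{0\}$ lies in $\mathcal A$ with probability at least $p$. Then $\vol(\mathcal A\cap-\mathcal A)\ge2^{-5m}$.
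\item[(R3)] If a symmetric convex body $\mathcal S\subset[-1,1]^m$ has volume at least $c^m$, then some $x\in C(c)\mathcal S\cap[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$.
\end{enumerate}

The next proof follows their scheme and adapts their volume argument to blocks. Sparsification of support sizes was introduced by \citet{Khanna:2024}, and \citet{Basu:2026} applied the same scheme to the related problem for abelian Cayley graphs. We need one system of weights for both the norm and the supports.

\begin{lemma}
\label{lm:Sparse}
There are weights $M_j\ge0$, at most $Cd$ of them nonzero, such that for every $u\in U$
\[
\sum_jM_j|u_j|\ge\tfrac12\|u\|_1,\qquad\sum_{j\in\supp u}M_j\le2|\supp u|.
\]
\end{lemma}

\begin{proof}
Start with $M_j=1$. Suppose that $m\ge C_0d$ weights are nonzero, where $C_0$ is large, and put $\epsilon=(d/m)^{1/8}$. We shall make a quarter of them zero while changing both sums, for all $u$, by factors $1+O(\epsilon)$. Repeat this until $m<C_0d$. The values of $\epsilon$ add up to $O(C_0^{-1/8})$, so the lemma follows.

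Consider only the $m$ items of positive weight, in order of decreasing weight. Let $\mathcal F$ consist of all unions of sets $P\cap\supp u$, where $u\in U$ and $P$ is an initial segment. Write $x(S)=\sum_{j\in S}x_j$ and define
\begin{align*}
\mathcal A_1&=\Big\{x\in[-1,1]^m:\ \sum x_jM_j|u_j|\le\epsilon\sum M_j|u_j|\ \text{ for all }u\in U\Big\},\\
\mathcal A_2&=\big\{x\in[-1,1]^m:\ x(S)\le\epsilon|S|\ \text{ for all }S\in\mathcal F\big\}.
\end{align*}
Both sets are convex and contain $[-\epsilon,\epsilon]^m$. Let $x$ be uniform on $[-1,1]^T\times\{0\}$.

\emph{The set $\mathcal A_1$.} Let $Z_j\subset U^*$ be the zonotope with support function $M_j|u_j|$, and let $Z=\sum Z_j$. Write $V\ominus E=\{y:y+E\subset V\}$. If $V$ is convex and $E$ is a segment, then $\vol V-\vol(V\ominus E)$ is the integral, over lines parallel to $E$, of the smaller of the chord length and the length of $E$. This difference therefore increases with $V$. Subtracting segments one at a time, we see that the same is true for a zonotope $E$. It follows that
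\[
f(s)=\vol\Big((1+\epsilon)Z\ominus\sum s_jZ_j\Big)
\]
is convex in each $s_j\ge0$ separately. By Jensen's inequality, $\E f(1+x)\ge f(1)\ge\epsilon^d\vol Z$, while $f\le2^d\vol Z$. If $f(1+x)>0$, then by symmetry $\sum(1+x_j)Z_j\subset(1+\epsilon)Z$, which means that $x\in\mathcal A_1$. Thus $\Prob(x\in\mathcal A_1)\ge(\epsilon/2)^d$.

\emph{The set $\mathcal A_2$.} Suppose that $\mathcal F$ shatters items $j_1<\dots<j_q$. Then for each $i$ some vector of $U$ is nonzero at $j_i$ and zero at $j_1,\dots,j_{i-1}$. These vectors are linearly independent, so $q\le d$. By the Sauer--Shelah lemma, $|\mathcal F|\le e^H$ with $H=d\log(em/d)$.

Let $S^*$ maximize $x(S)-\epsilon|S|$ over $\mathcal F$. Comparison with $S\cup S^*$ and with $\emptyset$ gives
\begin{equation}
\label{eq:Freeze}
x(S\setminus S^*)\le\epsilon|S\setminus S^*|\quad\text{for all }S\in\mathcal F,
\end{equation}
and $\epsilon|S^*|\le x(S^*)$. By Hoeffding's inequality and a union bound, $|S^*|\le s_0:=\sqrt{2m(H+1)}/\epsilon$ with probability at least $\frac12$. Hence there is a fixed set $S_0$, of size at most $s_0$, for which (\ref{eq:Freeze}) holds with $S_0$ in place of $S^*$ with probability at least $\frac12e^{-H}$. That event involves only coordinates outside $S_0$. If in addition $x\le0$ on $S_0$, then $x\in\mathcal A_2$. Thus $\Prob(x\in\mathcal A_2)\ge e^{-H}2^{-s_0-1}$.

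For large $C_0$ both probabilities exceed $2^{-\epsilon^2m}$. By (R2), the sets $\mathcal S_i=\mathcal A_i\cap-\mathcal A_i$ have volume at least $2^{-5m}$. The function $y\mapsto\vol(\mathcal S_1\cap(y+\mathcal S_2))$ is even, log-concave and supported by $[-2,2]^m$, and its integral is at least $2^{-10m}$. Hence $\vol(\mathcal S_1\cap\mathcal S_2)\ge2^{-12m}$. By (R3), after a change of sign, some $x\in C(\mathcal S_1\cap\mathcal S_2)\cap[-1,1]^m$ has at least $m/4$ coordinates equal to $-1$.

Replace $M_j$ by $(1+x_j)M_j$. The first sum changes as required by the definition of $\mathcal S_1$. So does the second, because $M$ is a nonnegative combination of indicators of initial segments.
\end{proof}

It remains to use the repetitions efficiently. Estimating each block $\beta_j$ separately would lose a factor depending on $L_j$. Instead, we encode linear functions of $\beta$ in the phase of a unit vector and take a Fourier transform. The idea comes from quantum algorithms for gradients and mean vectors \citep{Jordan:2005,Cornelissen:2022}, read as constructions of polynomials in the spirit of \citet{Beals:2001}. No result from that theory is needed.

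\begin{lemma}
\label{lm:Phase}
For every integer $n$ larger than a constant $n_0$ there are a number $\lambda\ge n/20$ and unit vectors $v(z,\beta_j)$ in a finite-dimensional complex space with the following properties. They are defined for $z\in[-\frac12,\frac12]^{L_j}$ and probability vectors $\beta_j$, are smooth in $z$, and:
\begin{enumerate}
\item[(a)] $\ip{v(z,\beta_j)}{v(z',\beta_j)}$ is a polynomial in $\beta_j$ of degree at most $4n$;
\item[(b)] the derivative of $v$ in a direction $\dot z$ equals $i\lambda\ip{\dot z}{\beta_j}v+w$, where $w\perp v$ and $\|w\|_2^2\le C\sum_l\beta_{jl}\dot z_l^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Inner products are conjugate-linear in the first argument. Put $\lambda_0=n/10$ and $\delta=2^{-n}$, and let $p(a)$ be the Taylor polynomial of degree $n$ of $e^{i\lambda_0a}$. On $[-1,1]$ both $|p-e^{i\lambda_0a}|$ and $|p'-i\lambda_0p|$ are at most $\delta$. So the real polynomial $\chi=\lambda_0-\operatorname{Im}(\bar pp')$ is $O(n\delta)$ there. The vector polynomial
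\[
A(a)=\Big(p(a),\ \delta^{1/2}+i\delta^{-1/2}\int_0^a\chi\Big)
\]
has degree at most $2n$. It satisfies $\operatorname{Im}\ip A{A'}=\lambda_0$ identically, and $\|A\|_2^2=1+O(n^2\delta)$ on $[-1,1]$.

Divide $A$ by its largest norm on $[-1,1]$. Now $\operatorname{Im}\ip A{A'}$ is a constant $\lambda=\lambda_0(1+O(n^2\delta))$, and on this interval
\[
0\le1-\|A\|_2^2\le Cn^2\delta,\qquad\|A'-i\lambda A\|_2\le Cn^3\delta^{1/2}.
\]
By the Markov--Luk\'acs theorem, $1-\|A\|_2^2=q_1^2+(1-a^2)q_2^2$ for real polynomials with $\deg q_1\le2n$ and $\deg q_2\le2n-1$. On $[-\frac12,\frac12]$ both are $O(n\delta^{1/2})$, and by Markov's inequality for polynomials their derivatives are $O(n^3\delta^{1/2})$.

With $a=\ip z{\beta_j}$, define
\[
\xi=\Big(\sqrt{\beta_{jl}}\,(z_l-a),\ \sqrt{\beta_{jl}(1-z_l^2)}\Big)_l,\qquad
v=\big(A(a),\ q_1(a),\ q_2(a)\xi\big).
\]
For two points $z,z'$ we have
\[
\ip\xi{\xi'}=\sum_l\beta_{jl}\Big(z_lz_l'+\sqrt{(1-z_l^2)(1-z_l'^2)}\Big)-aa'.
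\]
This is quadratic in $\beta_j$ and equals $1-a^2$ when $z=z'$. Hence $\|v\|_2=1$ and (a) holds.

Since $v$ has constant norm and its last components are real, $\ip v{\dot v}=i\lambda\dot a$. Thus $w=\dot v-i\lambda\dot av$ is orthogonal to $v$. The bounds above give $\|w\|_2\le Cn^3\delta^{1/2}(|\dot a|+\|\dot\xi\|_2)$. Both $\dot a^2$ and $\|\dot\xi\|_2^2$ are at most $2\sum_l\beta_{jl}\dot z_l^2$, and (b) follows.
\end{proof}

\begin{lemma}
\label{lm:Channel}
There are linear forms $g=(g_1,\dots,g_m)$ on $U$, with $m\le Cd$, and probability densities $q_\beta$ on $\mbR^m$ such that, for $\beta,\beta'\in\mbS^L\cap(b+U)$:
\begin{enumerate}
\item[(a)] for each $y$, the function $\beta\mapsto q_\beta(y)$ is a linear combination of the $p_\ell(\beta)$;
\item[(b)] $\int\|y-g(\beta-b)\|_2^2\,q_\beta(y)\,dy\le Cd$;
\item[(c)] $\|\beta-\beta'\|_1\le Cd+C\sqrt d\,\|g(\beta-\beta')\|_2$.
\end{enumerate}
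\end{lemma}

\begin{proof}
Take the weights of lemma \ref{lm:Sparse} and put $n_j=\lfloor M_j/8\rfloor$. Call item $j$ active if $n_j>n_0$. For an active item take $\lambda_j$ and $v_j$ from lemma \ref{lm:Phase}, and put $k_j=4n_j$. For the others put $\lambda_j=k_j=0$. There are at most $Cd$ active items. Since $k_j\le M_j/2$, lemma \ref{lm:Repeat} applies.

By (R1) there are $m\le Cd$ linear forms with
\[
\frac1{12}\sum_j\lambda_j|u_j|\le\sum_e|g_e(u)|\le\frac14\sum_j\lambda_j|u_j|\qquad(u\in U).
\]
Now (c) follows from lemma \ref{lm:Sparse}, because $M_j\le C(1+\lambda_j)$ and $|\beta_j-\beta_j'|\le2$.

For $t\in[-2,2]^m$ the Hahn--Banach theorem gives $z^0(t)\in[-\frac12,\frac12]^{|L|}$ such that
\begin{equation}
\label{eq:Lift}
\sum_j\lambda_j\ip{z^0_j(t)}{u_j}=\sum_et_eg_e(u)\qquad(u\in U).
\end{equation}
Take the solution of least Euclidean norm, which is a Borel function of $t$. Let $\psi(t)=\prod_e\cos(\pi t_e/2)$ on $[-1,1]^m$ and $\psi=0$ elsewhere. Then $\psi^2$ is an even probability density of class $C^1$. On $[-1,1]^m$ the convolution $z=z^0*\psi^2$ is of class $C^1$, has entries in $[-\frac12,\frac12]$, and still satisfies (\ref{eq:Lift}). Its derivatives are inner products, in $L^2(\psi^2)$, of translates of $z^0$ with the functions $2\partial_e\psi/\psi$. These functions are orthogonal and have norm $\pi$. By Bessel's inequality,
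\begin{equation}
\label{eq:Grad}
\|\nabla z_{jl}\|_2\le\pi/2.
\end{equation}

Define
\[
\Psi_\beta(t)=\psi(t)\exp\Big(-i\sum_j\lambda_j\ip{z_j(t)}{b_j}\Big)\bigotimes_{j\text{ active}}v_j(z_j(t),\beta_j),
\]
and let $q_\beta(y)=\|\widehat\Psi_\beta(y)\|_2^2$, where the hat denotes the unitary Fourier transform. The function $\Psi_\beta$ is Lipschitz and has $L^2$ norm $1$, so $q_\beta$ is a probability density. Write $q_\beta(y)$ as a double integral of inner products. By lemma \ref{lm:Phase}(a) it has degree at most $k_j$ in $\beta_j$, so lemma \ref{lm:Repeat} gives (a).

By Plancherel's theorem the integral in (b) equals
\[
\sum_e\int\|\partial_e\Psi_\beta-ig_e(\beta-b)\Psi_\beta\|_2^2\,dt.
\]
Differentiate $\Psi_\beta$ using lemma \ref{lm:Phase}(b). By (\ref{eq:Lift}) the phase terms add up to exactly $ig_e(\beta-b)\Psi_\beta$. There remain the term containing $\partial_e\psi$ and, for each active $j$, a term in which $v_j$ is replaced by a vector orthogonal to it. These terms are pairwise orthogonal. By (\ref{eq:Grad}) the total is at most
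\[
\int\|\nabla\psi\|_2^2+C\sum_{j\text{ active}}\sum_l\beta_{jl}\int\psi^2\|\nabla z_{jl}\|_2^2\le\frac{\pi^2m}4+Cd.\qedhere
\]
\end{proof}

We can now compare mixing distributions on arbitrary, possibly different, subspaces.

\begin{theorem}
\label{th:Ident}
There is an absolute constant $C$ such that, for all $L$ and $2\le K\le J+1$,
\[
\frac{K-1}J\le\Delta_K(L)\le C\,\frac{K-1}J.
\]
\end{theorem}

\begin{proof}
Let $\mu,\nu\in\mfM_K$ give the same distribution of $X$. Their means agree, and their covariance matrices agree outside the diagonal blocks. The difference of these matrices has rank at most $2d$, so it has at most $2d$ nonzero blocks \citep[compare][]{Anderson:1956}. Delete the corresponding items. A coupling on the other items extends to all items at an additional cost of at most $4d$.

The two measures now have the same mean $b$ and the same covariance matrix. Both are supported by $b+U$, where $U$ is the range of that matrix. If $U=0$ they coincide. Otherwise draw $y$ from the density $q_\beta$ of lemma \ref{lm:Channel}. By (a), $y$ has the same distribution for $\beta\sim\mu$ as for $\beta\sim\nu$. Couple $\beta\sim\mu$ and $\beta'\sim\nu$ through a common $y$. By (b) and (c), $\E\|\beta-\beta'\|_1\le Cd$.

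For the lower bound use the block model with $k=t+1$ and $h=1/(t+1)$. By (\ref{eq:Diff}), $\pi_0$ and $\pi_1$ have the same moments up to order $t$. So $\pi_0^{\otimes d}$ and $\pi_1^{\otimes d}$ give the same distribution of $X$. Points of their supports differ by at least $h$ in every coordinate, whence $W\ge2tdh/J\ge d/J$.
\end{proof}

\section{Estimation of the mixing distribution}
\label{sec:Estimation}

Lemma \ref{lm:Repeat} gives no bound on its coefficients, so estimation from a sample needs a different construction. From now on constants may depend on $K$ and $\bar L$. We may assume $N\ge4$, and we put
\[
\eta=\sqrt{J/N}+J/N.
\]
The first $2\lfloor N/4\rfloor$ individuals form the \emph{first part} of the sample and the others form the \emph{second part}.

The supporting subspace need not be identifiable. It can nevertheless be estimated up to a small residual and a bounded number of exceptional items.

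\begin{lemma}
\label{lm:Subspace}
From the first part of the sample one can construct $\hat b\in\mbS^L$ and a subspace $\hat U$ of dimension at most $d$ with the following property. For $\beta\sim\mu\in\mfM_K$ independent of that part,
\[
\beta=\hat b+u+r+s,\qquad u\in\hat U,\qquad\|u\|_\infty+\|s\|_1\le C(1+\|r\|_2),\qquad\E\|r\|_2^2\le C\eta.
\]
\end{lemma}

\begin{proof}
Let $\hat b$ be the mean of the indicator vectors. Form $n=\lfloor N/4\rfloor$ pairs of individuals, and let the rows of $Z$ be the differences $Y-Y'$. Write $Z=\Theta+E$, where $\Theta$ has the rows $\beta-\beta'\in U$.

Condition on the latent vectors. The rows of $E$ are independent and centered, and by Hoeffding's inequality they are sub-Gaussian with an absolute constant. The conditional mean $\Omega$ of $E^TE/n$ is block diagonal, with $0\preceq\Omega\preceq2I$. Bernstein's inequality on a $\frac14$-net of the unit sphere, of size $9^{|L|}$, gives $\E\|E^TE/n-\Omega\|\le C\eta$ in operator norm. Let $\Pi$ be the projection onto the column space of $\Theta$. Then $\E\|\Pi E\|_F^2\le2dJ$ and $Z^TZ=Z^T\Pi Z+E^T(I-\Pi)E$. Hence $G=Z^T\Pi Z/n$, which has rank at most $d$, satisfies
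\[
\E\epsilon\le C\eta,\qquad\text{where }\epsilon=\|Z^TZ/n-G-\Omega\|.
\]

Let $(\hat G,\hat\Omega)$ minimize this norm over matrices $\hat G\succeq0$ of rank at most $d$ and block diagonal matrices $0\preceq\hat\Omega\preceq2I$. Then
\[
\hat\Omega-\Omega\preceq G+2\epsilon I,\qquad G\preceq\hat G+(\hat\Omega-\Omega)+2\epsilon I.
\]
Let $F$ be the set of items whose block of $\hat\Omega-\Omega$ has an eigenvalue above $2\epsilon$. The first inequality gives $|F|\le d$. Let $P$ project onto the vectors that vanish on $F$ and are orthogonal to the range of $\hat G$. The second inequality gives $\tr(PG)\le4d\epsilon$. As $\Theta=\Pi Z-\Pi E$, the matrix $\Sigma_n=\Theta^T\Theta/n$ satisfies $\E\tr(P\Sigma_n)\le C\eta$.

Let $\Sigma=\E\Sigma_n$, which is twice the covariance matrix of $\mu$. For $\tau>0$ consider the entries of $(\Sigma+\tau I)^{-1/2}(\Sigma-\Sigma_n)(\Sigma+\tau I)^{-1/2}$ in an orthonormal basis of $U$. They are averages of independent centered terms whose magnitudes and variances are at most $CJ/\tau$. By Bernstein's inequality this matrix has norm at most $\frac12$, and so $\Sigma\preceq2\Sigma_n+\tau I$ on $U$, except with probability $Ce^{-cn\tau/J}$. Integrating over $\tau$ gives $\E\tr(P\Sigma)\le C\eta$. Also $\E\|\hat b-\E\beta\|_2^2\le CJ/N$. Therefore $r=P(\beta-\hat b)$ satisfies $\E\|r\|_2^2\le C\eta$.

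Outside $F$, the vector $\beta-\hat b-r$ agrees with a vector $u'$ in the range of $\hat G$. Since $F$ is unknown, one more step is needed. Regard coordinates as linear forms on that range, and do the following $d+1$ times. Among the coordinates of unmarked items, choose a basis of their span with maximal volume, and mark the items that it uses. By Cramer's rule, every coordinate of an item that is never marked is a combination of each of these bases, with coefficients in $[-1,1]$. (Such bases were used for mixtures by \citealp{Chen:2019}.)

One of the $d+1$ bases avoids $F$, and on its coordinates $|u'_{jl}|\le1+\|r\|_2$. Let $\hat U$ and $u$ be obtained from the range of $\hat G$ and from $u'$ by setting the marked blocks to zero. Then $\|u\|_\infty\le C(1+\|r\|_2)$. The remainder $s=\beta-\hat b-r-u$ is supported by at most $d(d+2)$ items, which gives its bound.
\end{proof}

The next lemma divides items into parallel tests. It needs no assumption on the subspace.

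\begin{lemma}
\label{lm:Parallel}
Let $V\subset\mbR^{|L|}$ have dimension $q\le d$. There are a basis $f_1,\dots,f_q$ of $V^*$, integers $m_i\ge0$, and vectors $w_{ia}\in[-1,1]^{|L|}$ for $1\le a\le m_i$, such that:
\begin{enumerate}
\item[(a)] $|f_i(u)|\le C\|u\|_\infty$ and $\|u\|_1\le C\sum_i(m_i+1)|f_i(u)|$ for $u\in V$;
\item[(b)] $\ip{w_{ia}}u=f_i(u)$ for $u\in V$;
\item[(c)] the supports of all the $w_{ia}$ are pairwise disjoint, and $|\supp w_{ia}|\le CJ/m_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By John's theorem, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are within constant factors of two Euclidean norms on $V$. Diagonalize these simultaneously. This gives a basis $e^1,\dots,e^q$ with $\|e^k\|_\infty=1$ and $R_k=\|e^k\|_1\in[1,J]$ such that, for $u=\sum t_ke^k$,
\[
\|u\|_\infty\asymp\max_k|t_k|,\qquad\|u\|_1\asymp\sum_kR_k|t_k|.
\]
By the Hahn--Banach theorem there are vectors $z^i$ with bounded entries and $\ip{z^i}{e^k}=R_i\delta_{ik}$.

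The Steinitz lemma states that vectors of norm at most $1$ with zero sum, in a normed space of dimension $p$, can be ordered so that all partial sums have norm at most $p$. Apply it to the bounded matrices $(\ip{z^i_j}{e^k_j})_{ik}$, $1\le j\le J$, centered at their mean. We obtain an order of the items in which every interval $S$ satisfies
\[
\Big|\sum_{j\in S}\ip{z^i_j}{e^k_j}-\frac{|S|}JR_i\delta_{ik}\Big|\le C_1.
\]

Fix a large constant $\Lambda$. For each $i$ take $N_i=\lfloor J/(ql_i)\rfloor$ intervals of length $l_i=\lceil\Lambda J/R_i\rceil$. Their total length is at most $J$, so they can all be chosen disjoint. Note that $N_i+1\asymp R_i$. To an interval $S$ of index $i$ attach the form
\[
h_S(u)=\frac J{l_iR_i}\sum_{j\in S}\ip{z^i_j}{u_j}.
\]
The factor in front is at most $1/\Lambda$. So the coefficients lie in $[-1,1]$, and $|h_S(e^k)-\delta_{ik}|\le C_1/\Lambda$. Moreover $\sum_S|h_S(e^k)|\le CR_k$. Hence at least half of these intervals satisfy $|h_S(e^k)|\le CR_k/R_i$ for all $k$.

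Put $m_i=\lfloor N_i/(2q+2)\rfloor$, so that $m_i+1\asymp R_i$. If $m_i=0$, let $f_i(u)=t_i$. Otherwise use Tverberg's theorem: any $(q+1)m_i$ points of $\mbR^q$ can be divided into $m_i$ sets whose convex hulls have a common point. Apply it to the selected forms $h_S$, and let $f_i$ be the common point. By Carath\'eodory's theorem, each of its $m_i$ representations needs at most $q+1$ intervals. This proves (b) and (c).

The matrix $(f_i(e^k))$ is entrywise within $C_1/\Lambda$ of the identity. This gives the first part of (a), and for large $\Lambda$ the determinant is at least $\frac12$. The matrix $(R_if_i(e^k)/R_k)$ has the same determinant and bounded entries, so its inverse is bounded. Thus $\sum R_k|t_k|\le C\sum R_i|f_i(u)|$, which is the second part.
\end{proof}

The last ingredient turns parallel scores into a signed measure that is well localized on average. For $n\ge1$ let
\[
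\mathcal J_n(\vartheta)=c_n\Big(\sum_{|k|<n}e^{ik\vartheta}\Big)^4
\]
be the Jackson kernel, normalized to have integral $1$ over $[-\pi,\pi]$. For $y=2\cos\vartheta$ define a function on $[0,\pi]$ by
\[
H_y(\theta)=\mathcal J_n(\theta-\vartheta)+\mathcal J_n(\theta+\vartheta).
\]
It has integral $1$. It is a polynomial in $y$, and a cosine polynomial in $\theta$, of degree at most $4(n-1)$. For $m\ge\max(1,4(n-1))$, let $H[y_1,\dots,y_m]$ be its polar form. This is the unique symmetric function, affine in each argument, with $H[y,\dots,y]=H_y$. It also has integral $1$. For $x\in[-1,1]$ put
\[
\theta(x)=\arccos(x/2),\qquad\|\kappa\|_x=\int_0^\pi\big(1+n|\theta-\theta(x)|\big)|\kappa(\theta)|\,d\theta.
\]

\begin{lemma}
\label{lm:Kernel}
Let $Z_1,\dots,Z_m$ be independent bounded real random variables such that $x=\frac1m\sum\E Z_a$ lies in $[-1,1]$. Then
\[
\E\|H[Z_1,\dots,Z_m]\|_x^2\le C\exp\Big(C\frac{n^2}{m^2}\sum_a\E(Z_a-x)^2\Big).
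\]
\end{lemma}

\begin{proof}
We have $c_n\le Cn^{-3}$, and the sum in $\mathcal J_n$ equals $\sin((n-\frac12)\vartheta)/\sin(\vartheta/2)$. Hence, for real $\alpha$ and $\tau$,
\[
|\mathcal J_n(\alpha+i\tau)|\le Cne^{4n|\tau|}\big(1+n\operatorname{dist}(\alpha,2\pi\mathbb Z)\big)^{-4}.
\]
A complex $y$ with $|y-x|\le\frac12$ equals $2\cos\vartheta$ with $|\vartheta-\theta(x)|\le|y-x|$. Both $\theta\pm\theta(x)$ are at distance at least $|\theta-\theta(x)|$ from $2\pi\mathbb Z$. Therefore $\|H_y\|_x\le Ce^{5n|y-x|}$.

Write $H_y=\sum_kA_k(y-x)^k$. Cauchy's estimate with radius $k/(8n)$ gives $\|A_k\|_x\le C(16n/k)^k$ for $k\ge1$. Let $e_k$ be the $k$th elementary symmetric function of the numbers $Z_a-x$. Then $H[Z]=\sum_kA_ke_k/\binom mk$. Since $\binom mk\ge(m/k)^k$,
\[
\|H[Z]\|_x^2\le C\Big(\sum_k(16n/m)^k|e_k|\Big)^2\le C\sum_k(32n/m)^{2k}e_k^2.
\]
The last sum is the average of $\prod_a|1+\zeta(Z_a-x)|^2$ over the circle $|\zeta|=32n/m$. By independence, the expectation of this product is at most
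\[
\exp\Big(2\operatorname{Re}\zeta\sum_a(\E Z_a-x)+|\zeta|^2\sum_a\E(Z_a-x)^2\Big),
\]
and the first sum is zero.
\end{proof}

We now describe the estimator. If $N\le J^{\max(1,d/2)}$, project the indicator vectors of the second part orthogonally onto $\hat b+\hat U$, and let $\hat\mu$ be their empirical distribution.

Suppose that $N>J^{\max(1,d/2)}$. With a large constant $C_2$ and a small constant $c_0$, chosen below in this order, put
\[
B=c_0\min\big(J,\log(2+N/J^{d/2})\big),\qquad D=\sqrt{J/B},\qquad A=C_2e^{C_2B}.
\]
Note that $D\ge c_0^{-1/2}$.

First, apply lemma \ref{lm:Parallel} to $\hat U$ and let $I=\{i:m_i\ge D\}$. For $i\in I$ put $\Gamma_i=\min(2J,Dm_i)$ and $n_i=\lceil\Gamma_i/(4D)\rceil$. Then $\Gamma_i\ge D$, and
\begin{equation}
\label{eq:ni}
4(n_i-1)\le m_i,\qquad\Gamma_i/(4D)\le n_i\le2\Gamma_i/D.
\end{equation}
In coordinate $i$ we use $H$ and $\|\cdot\|_x$ with $n=n_i$ and $m=m_i$.

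Second, for each individual of the second part compute the scores
\[
Z_{ia}=\frac{m_i}{\Gamma_i}\ip{w_{ia}}{Y-\hat b}.
\]
Let $\bar Z_i$ be their mean over $a$, and let $\hat x_i$ be the point of $[-1,1]$ nearest to $\bar Z_i$. Put $\kappa_i=H[Z_i]$ if $\|H[Z_i]\|_{\hat x_i}\le A$, and $\kappa_i=H_{\hat x_i}$ otherwise. The product $\kappa=\bigotimes_{i\in I}\kappa_i$ is a signed measure of mass $1$ on $[0,\pi]^I$. Let $\bar\kappa$ be its average over the individuals.

Third, give $[0,\pi]^I$ the metric $\sum_in_i|\theta_i-\theta_i'|$. For a signed measure of mass zero, let $\|\cdot\|_*$ be its largest integral against a $1$-Lipschitz function. Let $\hat\pi$ be a probability measure minimizing $\|\hat\pi-\bar\kappa\|_*$. Define $\Phi(\theta)=\hat b+v$, where $v\in\hat U$ is determined by
\[
m_if_i(v)=2\Gamma_i\cos\theta_i\quad(i\in I),\qquad f_i(v)=0\quad(i\notin I).
\]
The estimator $\hat\mu$ is the image of $\hat\pi$ under $\Phi$. If $I$ is empty, it is the point mass at $\hat b$.

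\section{Rate of convergence of LLS estimators}
\label{sec:Rate}

We begin with one individual of the second part, in the case $N>J^{\max(1,d/2)}$. Let $\E_\beta$ denote expectation given the first part of the sample and the latent vector $\beta=\hat b+u+r+s$. Let $x_i$ be the point of $[-1,1]$ nearest to $\E_\beta\bar Z_i$. Call $\beta$ \emph{regular} if $(1+B)\|r\|_2^2\le D$. The constants below do not depend on $c_0$ until it is fixed.

\begin{lemma}
\label{lm:Individual}
Let $C_2$ be large enough and $c_0$ small enough. Then $\E_\beta\|\kappa_i\|_{x_i}^2\le Ce^{CB}$ for every $\beta$, and $\|\E_\beta\kappa_i\|_{x_i}\le C$ for regular $\beta$.
\end{lemma}

\begin{proof}
The scores use disjoint sets of items, so they are conditionally independent. By (\ref{eq:ni}),
\begin{equation}
\label{eq:Var}
\frac{n_i^2}{m_i^2}\sum_a\Var_\beta Z_{ia}\le\frac{n_i^2}{\Gamma_i^2}J\le4B.
\end{equation}
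Hence $\gamma=1+n_i|\hat x_i-x_i|$ satisfies $\E_\beta\gamma^2\le C(1+B)$. The norms at $x_i$ and at $\hat x_i$ differ by at most the factor $\gamma$. Since $\|\kappa_i\|_{\hat x_i}\le A$ always, the first claim follows.

By lemma \ref{lm:Parallel}, the number $T_i=\Gamma_i\E_\beta\bar Z_i$ satisfies
\begin{equation}
\label{eq:T}
|T_i|\le2J,\qquad|T_i-m_if_i(u)|\le\|r+s\|_1\le C(1+\sqrt J\|r\|_2).
\end{equation}
Let $\beta$ be regular. As $\sqrt J=D\sqrt B\le m_i\sqrt B$, we get
\[
|T_i|\le Cm_i\big(1+(1+\sqrt B)\|r\|_2\big)\le Cm_i\sqrt D\le Dm_i
\]
for small $c_0$. Thus $|T_i|\le\Gamma_i$ and $x_i=\E_\beta\bar Z_i$. The mean minimizes the sum of squared deviations. Comparing it with $m_if_i(u)/\Gamma_i$, we obtain
\[
\frac{n_i^2}{m_i^2}\sum_a(\E_\beta Z_{ia}-x_i)^2\le\frac4{D^2}\sum_a\ip{w_{ia}}{r+s}^2
\le\frac C{D^2}\Big(\frac J{m_i}\|r\|_2^2+\|s\|_1^2\Big)\le C.
\]
The polar form is affine in each argument, so $\E_\beta H[Z_i]=H[\E_\beta Z_i]$. Apply lemma \ref{lm:Kernel} to the constants $\E_\beta Z_{ia}$, and then, using (\ref{eq:Var}), to the scores themselves. This gives
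\[
\|\E_\beta H[Z_i]\|_{x_i}\le C,\qquad\E_\beta\|H[Z_i]\|_{x_i}^2\le Ce^{CB}.
\]
The probability that $H[Z_i]$ is replaced is at most $\E_\beta(\gamma\|H[Z_i]\|_{x_i})/A\le Ce^{CB}/A$. On that event the change has norm at most $\|H[Z_i]\|_{x_i}+C\gamma$. By the Cauchy--Schwarz inequality,
\[
\|\E_\beta\kappa_i\|_{x_i}\le C+Ce^{CB}A^{-1/2}.
\]
The constants here do not depend on $C_2$, so a large $C_2$ proves the second claim.
\end{proof}

\begin{lemma}
\label{lm:Upper}
For every $\mu\in\mfM_K$ the estimator of section \ref{sec:Estimation} satisfies $\E W(\hat\mu,\mu)\le Cr(N,J)$.
\end{lemma}

\begin{proof}
Let $\mu'$ be the empirical distribution of the latent vectors in the second part. For any distribution on $[0,1]^d$, the expected Wasserstein error of the empirical distribution of $N$ points is at most $C\rho_d(N)$ \citep{Bobkov:2021}. The support of $\mu$ has dimension at most $d$ and diameter at most $2$ in the norm $\|\cdot\|_1/J$. By John's theorem, $\E W(\mu',\mu)\le C\rho_d(N)$. Also,
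\[
\sqrt{\eta/J}\le(NJ)^{-1/4}+N^{-1/2}\le Cr(N,J).
\]

Suppose first that $N\le J^{\max(1,d/2)}$. By lemma \ref{lm:Subspace}, the projection of $Y$ is at expected Euclidean distance at most $\sqrt d+C(1+\sqrt\eta)$ from $\beta$. So $\E W(\hat\mu,\mu')\le C(J^{-1/2}+\sqrt{\eta/J})$. In this range $J^{-1/2}\le Cr(N,J)$, as required.

Now let $N>J^{\max(1,d/2)}$, so that $\eta\le2\sqrt{J/N}\le2$. Put $\theta_\beta=(\theta(x_i))_{i\in I}$, and let $\pi'$ be the empirical distribution of the points $\theta_\beta$. Let $\tilde\kappa$ be the average of the measures $\E_\beta\kappa$.

\emph{Bias.} The factors $\kappa_i$ are conditionally independent, so
\[
\|\E_\beta\kappa-\delta_{\theta_\beta}\|_*\le\prod_i\|\E_\beta\kappa_i\|_{x_i}.
\]
The probability that $\beta$ is not regular is at most $C(1+B)\eta/D\le Ce^{CB}N^{-1/2}$. By lemma \ref{lm:Individual},
\[
\E\|\tilde\kappa-\pi'\|_*\le C+Ce^{CB}N^{-1/2}.
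\]

\emph{Fluctuation.} We use a Fourier bound of the kind found in \citet{Bobkov:2021} and \citet{Musco:2025}. Let $\phi_k$ be the product cosine basis, orthonormal for the uniform distribution on $[0,\pi]^I$, and let $\omega_k^2=\sum_i(k_i/n_i)^2$. Bessel's inequality, applied to the partial derivatives, shows that the coefficients $a_k$ of a $1$-Lipschitz function satisfy $\sum\omega_k^2a_k^2\le d$. The measure $\bar\kappa-\tilde\kappa$ has mass zero and contains only frequencies with $k_i<4n_i$. Summing over these frequencies, we get
\[
\|\bar\kappa-\tilde\kappa\|_*^2\le d\sum_{k\ne0}\omega_k^{-2}\Big(\int\phi_k\,d(\bar\kappa-\tilde\kappa)\Big)^2.
\]
The function $\phi_k$ is $C\omega_k$-Lipschitz, so $|\int\phi_k\,d\kappa-\phi_k(\theta_\beta)|\le C\omega_k\prod_i\|\kappa_i\|_{x_i}$. By lemma \ref{lm:Individual}, each term of the sum has expectation at most $Ce^{CB}/N$. By (\ref{eq:ni}), the number of terms is at most $C(1+J/D)^d\le Ce^{CB}J^{d/2}$. Together with the bias, this gives
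\[
\E\|\bar\kappa-\pi'\|_*\le C+Ce^{CB}(J^{d/2}/N)^{1/2}.
\]
Since $e^B\le(3N/J^{d/2})^{c_0}$, we can now fix $c_0$ so that the right side is bounded. Then $\E\|\hat\pi-\pi'\|_*\le C$.

\emph{Return to response probabilities.} By lemma \ref{lm:Parallel}(a) and (\ref{eq:ni}), the map $\Phi$ is $CD$-Lipschitz into $\|\cdot\|_1$. Kantorovich duality gives
\[
J\,\E W(\hat\mu,\mu')\le CD+\E\|\Phi(\theta_\beta)-\beta\|_1.
\]
The same lemma gives
\[
\|\Phi(\theta_\beta)-\beta\|_1\le\|r+s\|_1+CD\|u\|_\infty+C\sum_{i\in I}|\Gamma_ix_i-m_if_i(u)|.
\]
Here $\Gamma_ix_i$ is the point of $[-\Gamma_i,\Gamma_i]$ nearest to $T_i$. If $\Gamma_i=2J$ or $|f_i(u)|\le D$, then (\ref{eq:T}) bounds the $i$th term by $\|r+s\|_1$. Otherwise it is larger by at most $2J$. In that case $\|r\|_2\ge cD$ because $D$ is large, so $2J\le CB\|r\|_2^2$. Consequently
\[
\E\|\Phi(\theta_\beta)-\beta\|_1\le C(D+\sqrt{J\eta}+B\eta).
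\]
Finally, $B\eta\le C\log(3N)\sqrt{J/N}\le C\sqrt{J\eta}$, and $D/J$ has the order of the sum of the first two terms of (\ref{eq:Rate}).
\end{proof}

The lower bounds use standard devices. The second of them localizes the moment matching argument used for binomial mixtures by \citet{Tian:2017} and \citet{Vinayak:2019}.

\begin{lemma}
\label{lm:Lower}
If $1\le d\le J$, then $R_K(N,L)\ge c\,r(N,J)$.
\end{lemma}

\begin{proof}
In the block model, $W$ is equivalent to the ordinary Wasserstein distance between the distributions of $g$.

\emph{The term $\rho_d(N)$.} Let $\mu$ be uniform on $2N$ independent uniform points of $[0,1]^d$. The sample uses at most $N$ of them. Redraw $N$ unused points to obtain $\tilde\mu$. The sample has the same joint distribution with $\tilde\mu$ as with $\mu$, so $2R_K\ge\E W(\mu,\tilde\mu)$. By duality, $W(\mu,\tilde\mu)$ is half the distance between the empirical distributions of two independent uniform samples of size $N$. Its expectation has the order $\rho_d(N)$. This is classical for $d\ne2$, and for $d=2$ it is the theorem of \citet{Ajtai:1984}.

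\emph{The first two terms.} Let $P_g$ be the distribution of $t$ Bernoulli trials $\xi_j$ with parameter $g\in[\frac14,\frac34]$. Its $k$th derivative in $g$ is $k!\,e_kP_g$, where $e_k$ is the elementary symmetric function of the variables $(\xi_j-g)/(g(1-g))$. These variables are independent and centered, with variance less than $6$. So the derivative has $\ell_1$ norm at most $(6kt)^{k/2}$, and it vanishes for $k>t$.

Take $k\le t+1$ and $h=1/(8\sqrt{kt})$. Then $(k+1)h\le\frac12$, so $[\frac14,\frac34]^d$ contains $M\ge c(t/k)^{d/2}$ cells of a grid of side $(k+1)h$. For $\sigma\in\{0,1\}^M$, let $\mu_\sigma$ put in cell $a$ a copy of $\pi_{\sigma_a}$ with mass $1/M$. The copy starts at the lowest corner of the cell and runs along the first axis. Distinct atoms are at least $h$ apart, so $W(\mu_\sigma,\mu_{\sigma'})$ is at least $ch/M$ times the Hamming distance of $\sigma$ and $\sigma'$.

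By (\ref{eq:Diff}), changing one $\sigma_a$ changes the distribution of the sample by at most $Ne^{-k}/M$ in total variation. For $k=t+1$ it causes no change. Choose
\[
k=\min\big(t+1,\lceil C\log(2+N/J^{d/2})\rceil\big)
\]
with $C$ large. Then the change is at most $\frac12$, and Assouad's lemma gives $R_K\ge ch$. This is the required order.

\emph{The term $(NJ)^{-1/4}$.} Use only two categories of each item. Let $\mu_0$ be the point mass at $\beta_{j1}=\frac12$. For $v\in\{\pm1\}^J$ and $\epsilon=(2NJ)^{-1/4}$, let $\mu_v\in\mfM_2$ be uniform on the two points $(\beta_{j1})_j=(1\pm\epsilon v)/2$. Then $W(\mu_v,\mu_0)=\epsilon$. Under $\mu_0$, the likelihood ratios of one response pattern for $v$ and $v'$ have inner product
\[
\frac12\sum_\pm\prod_j(1\pm\epsilon^2v_jv_j')\le\exp\big(\epsilon^4\ip v{v'}^2/2\big).
\]
Choose $v$ uniformly. The $\chi^2$ divergence of the resulting distribution of the sample from that under $\mu_0$ is at most $\E\exp(\ip v{v'}^2/(4J))-1\le\sqrt2-1$. The total variation distance is therefore less than $\frac12$, and Le Cam's argument gives $R_K\ge c\epsilon$.
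\end{proof}

Lemmas \ref{lm:Upper} and \ref{lm:Lower} together give the second main result.

\begin{theorem}
\label{th:Rate}
Let $K\ge2$. There are constants $0<c\le C$, depending only on $K$ and $\bar L$, such that for all $N\ge1$ and $J\ge K-1$
\[
c\,r(N,J)\le R_K(N,L)\le C\,r(N,J),
\]
where $r(N,J)$ is given by (\ref{eq:Rate}).
\end{theorem}

\section{Discussion}
\label{sec:Discussion}

Theorem \ref{th:Ident} says how long a questionnaire must be. For small $\epsilon$, an order of $K/\epsilon$ items is necessary and sufficient for the observed distribution to determine every $K$-dimensional mixing distribution to within $\epsilon$. The lower bound uses repeated items, and the upper bound allows arbitrary ones. So the impossibility of repeating a measurement costs only a constant factor in the worst case.

Theorem \ref{th:Rate} is a uniform Glivenko--Cantelli theorem for LLS analysis. For fixed $K$ and $\bar L$, the risk tends to zero whenever $N$ and $J$ tend to infinity, at any relative speed. The four terms of (\ref{eq:Rate}) come, in order, from partial identifiability, from the randomness of responses, from directions of the subspace too weak to be detected, and from the sampling of individuals. The third term is dominated by the others unless $K=2$.

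\citet{Kovtun:2007} proposed to estimate $\mu$ by the distribution of the conditional expectations $\E(\beta\mid X)$. Even if these are known exactly, the worst-case error is at least of order $J^{-1/2}$. Indeed, take the block model with $d=1$ and two equally likely points $g=\frac12\pm cJ^{-1/2}$. For small $c$, the log-likelihood ratio lies in $[-1,1]$ with probability at least $\frac12$. The conditional expectation is then at least $\frac c2J^{-1/2}$ away from both points. The estimator of section \ref{sec:Estimation} improves on this order in large samples, and reaches $1/J$ when $N$ is exponential in $J$.

Both theorems concern the worst case, and particular mixing distributions may be recovered faster. Our estimator needs an upper bound $K$ for the dimension, and we make no claim about its running time. The dependence on $K$ and $\bar L$ is sharp in theorem \ref{th:Ident}, but we have not determined it in theorem \ref{th:Rate}.

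\end{document}
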